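# How Many Gradients Is an Implicit Update Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit updates are commonly said to bring no worst-case advantage over linearized ones. We show that this is a consequence of the Lipschitz assumption. For convex losses with any concave modulus of continuity, we determine the dimension-free minimax regret with $k$ gradient queries per round, up to universal constants. It depends on the asymmetry of the feasible set, while the regret of implicit updates does not. For $\alpha$-Hölder losses with $\alpha<1$, one implicit update per round gives the optimal regret $\Theta(T^{1-\alpha/2})$. A fixed number of gradients per round gives $\Theta(T^{1-\alpha/(4-2\alpha)})$ on symmetric sets and $\Theta(T)$ on general sets, already in polynomial dimension. For every $k$, the optimal rate is attained by an instance of generalized implicit Follow-The-Regularized-Leader. Our bounds are also tight in the temporal variability of the losses, and they yield the dimension-free oracle complexity of uniformly continuous convex minimization.

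## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ in a convex set $V\subset\mathbb R^d$ and is then charged $\ell_t(x_t)$, for a convex loss $\ell_t$ it did not know in advance. After $T$ rounds it is compared with each $u\in V$ through
$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$

Algorithms differ in how much of $\ell_t$ they use. Linearized updates use one subgradient, while implicit updates solve a proximal problem on the whole loss. Chen and Orabona (2023) placed both in one family, generalized implicit Follow-The-Regularized-Leader (FTRL). The family also contains cheap substitutes for the proximal step: the aProx update of Asi and Duchi (2019), and a two-step update that spends a second gradient. This suggests a question: *how many gradients does it take to replace one implicit update?*

The usual answer is that one is enough in the worst case, as Chen and Orabona also remark. Indeed, the linearizations of a Lipschitz loss are Lipschitz, and on linear losses the two updates agree. However, a convex loss can be uniformly continuous and still arbitrarily steep near the boundary of $V$. An example is the power-utility loss $1-\langle a,x\rangle^\alpha$ on the simplex, with $a\ge0$ and $\alpha\in(0,1)$. The linearizations of such a loss are much less regular than the loss itself, so the usual argument does not apply.

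In this paper, we answer the question for every concave modulus of continuity. Table 1 shows the Hölder case. Implicit updates are minimax optimal, and *no finite number of gradients per round can replace them on all feasible sets*. On sets with Minkowski asymmetry at most $\kappa$, the number needed is
$$k\asymp\kappa^{2(1-\alpha)/\alpha}\,T^{1-\alpha}.$$
The lower bounds hold for all randomized algorithms and all local oracles, including those that return higher derivatives or the whole subdifferential.

**Table 1.** Order of the dimension-free minimax regret, for $\alpha\in(0,1)$. The first column is classical.

| Feedback in each round | Lipschitz | $\alpha$-Hölder, symmetric $V$ | $\alpha$-Hölder, general $V$ |
|---|---|---|---|
| Implicit update, or the whole loss | $\sqrt T$ | $T^{1-\alpha/2}$ | $T^{1-\alpha/2}$ |
| One or two gradients | $\sqrt T$ | $T^{1-\alpha/(4-2\alpha)}$ | $T$ |
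| $k$ gradients | $\sqrt T$ | $T^{1-\alpha/2}+T(kT)^{-\alpha/(4-2\alpha)}$ | $T$ |

**Related Work.** The analyses of implicit online updates by Kulis and Bartlett (2010) and McMahan (2010) do not improve the order of the worst-case regret. Campolongo and Orabona (2020) proved upper and lower bounds in terms of the temporal variability of the losses, and Chen and Orabona (2023) carried the upper bound over to FTRL. These variability bounds use exact proximal steps. Our Lemma 4.1 is a small extension of their argument.

Several works replace Lipschitz continuity with a bound on the subgradients relative to a regularizer (Lu, 2019; Antonakopoulos et al., 2020; Zhou et al., 2020). That hypothesis controls the linearizations directly, so full and linearized losses give the same rate. Grimmer (2019), following Shor, bounds the error of $n$ normalized subgradient steps by the growth of the objective at distance $O(1/\sqrt n)$ from a minimizer. The proof applies the growth bound at a point that may be infeasible. Our lower bound shows that control on $V$ alone is not enough for any method.

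Oracle lower bounds are classical for Lipschitz functions and for merely bounded convex functions (Nemirovski and Yudin, 1983). Neither class separates the two kinds of worst-case regret in high dimension: both are of order $\sqrt T$ for the first class, and of order $T$ for the second. Later bounds for general geometries assume that the objective is Lipschitz or that its *gradient* is Hölder (Guzmán and Nemirovski, 2015; Loginov et al., 2026). We know of no earlier tight bounds for the classes between bounded and Lipschitz.

We borrow several techniques. Shrinking the feasible set to control subgradients was used by Flaxman et al. (2005). Our inner loop is a Frank-Wolfe method on the dual (Bach, 2015), with a gap bound in the style of Jaggi (2013). Simulating an oracle by guesses of a hidden string, with random offsets to remove ties, comes from Braun et al. (2017). Large families of nearly orthogonal vectors were used for convex lower bounds by Feldman (2016). The new ingredient is the construction in Section 6, which hides the one informative piece of a loss under steep pieces that barely change its values.

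## 2 Definitions and Basic Tools

The norm $\|\cdot\|$ is Euclidean. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Since $\omega(r)/r$ is nonincreasing, for all $r\ge0$ and $r_0>0$ we have
$$\omega(r_0)\min(1,r/r_0)\le\omega(r)\le\omega(r_0)\max(1,r/r_0).\tag{1}$$

Except in Section 7, $V$ is a compact convex set of diameter at most $1$. The class $\mathcal L_\omega(V)$ consists of the convex functions $\ell:V\to[0,1]$ such that
$$|\ell(x)-\ell(y)|\le\omega(\|x-y\|)\qquad\forall x,y\in V.$$
The normalizations only fix the units. We set $\ell=+\infty$ outside $V$, and write $\partial\ell$ for its subdifferential and $\ell^\star$ for its Fenchel conjugate. The *temporal variability* of a sequence of losses is $V_T\triangleq\sum_{t=2}^T\max_{x\in V}(\ell_t(x)-\ell_{t-1}(x))$.

The set $V$ has *asymmetry at most* $\kappa\ge1$ if $c-V\subseteq\kappa(V-c)$ for some $c\in V$. We translate $V$ so that $c=0$. Centrally symmetric sets have $\kappa=1$, and it is classical that $\kappa=d$ is always admissible in $\mathbb R^d$.

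**Feedback.** In round $t$, a *$k$-query learner* calls an oracle for $\ell_t$ at $x_t$, and then at up to $k-1$ more points of $V$, chosen adaptively. The oracle returns the *germ* of $\ell_t$ at the query, that is, the class of functions that agree with $\ell_t$ on some neighborhood of that point in $V$. This is the most informative local oracle. Our algorithm uses only the value and an arbitrary subgradient. We write $k=\infty$ when the learner receives the whole loss.

The minimax regret is
$$\mathcal R_k(T,\kappa,\tau)\triangleq\sup_V\ \inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\ \mathbb E\Big[\max_{u\in V}\mathrm{Regret}_T(u)\Big].$$
Here $V$ has any dimension and asymmetry at most $\kappa$, the $k$-query learner may be randomized, and the losses lie in $\mathcal L_\omega(V)$ with $V_T\le\tau$.

**Generalized implicit FTRL.** We use the Euclidean case of the algorithm of Chen and Orabona (2023). Fix a nonempty closed convex set $W\subseteq V$ and $\lambda>0$. Starting from $\theta_1=0$, the algorithm plays
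$$x_t=\operatorname*{argmin}_{x\in W}F_t(x),\qquad F_t(x)\triangleq\tfrac\lambda2\|x\|^2-\langle\theta_t,x\rangle,\qquad\theta_{t+1}=\theta_t-z_t.\tag{2}$$
Given $g_t\in\partial\ell_t(x_t)$, it may use any $z_t$ with $H_t(z_t)\le H_t(g_t)$, where
$$H_t(z)\triangleq\ell_t^\star(z)-\min_{x\in W}\big(F_t(x)+\langle z,x\rangle\big).$$
The implicit update corresponds to minimizing $H_t$.

## 3 The Minimax Regret

The cost of having only $n$ queries is described by
$$\varepsilon(n,\kappa)\triangleq\max\Big\{s\in(0,1]:\ \frac{s^2}{\kappa}\le\omega\Big(\frac{s}{\kappa\sqrt n}\Big)\Big\}.\tag{3}$$
By (1), the value $s=1/\sqrt n$ is admissible. Hence the maximum exists and is at least $1/\sqrt n$. By continuity, it satisfies the inequality in (3) with equality whenever it is smaller than $1$.

**Theorem 3.1.** *Let $\omega$ be a modulus, $T,k\ge1$ integers, $\kappa\ge1$, and $\tau\in[0,\infty]$. Set $M\triangleq\min\{1+\tau,\ T\omega(1/\sqrt T)\}$. Then*
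$$\tfrac14M\le\mathcal R_\infty(T,\kappa,\tau)\le2M$$
*and*
$$\tfrac1{90}\big(M+T\varepsilon(kT,\kappa)\big)\le\mathcal R_k(T,\kappa,\tau)\le2M+17\,T\varepsilon(kT,\kappa).$$
*The first upper bound is attained with one implicit update per round, and the second by Algorithm 1.*

*Proof.* The first line is Theorem 4.2, and the second upper bound is Theorem 5.3. For the remaining bound, repeat the loss of Theorem 6.1, with $n=kT$, in every round. Then $V_T=0$ and every $x_t$ is a query, so
$$\mathcal R_k\ge\tfrac34\cdot\tfrac1{64}\,T\varepsilon(kT,\kappa)\ge\tfrac1{86}\,T\varepsilon(kT,\kappa).$$
Combine this with $\mathcal R_k\ge\mathcal R_\infty\ge M/4$. ∎

### 3.1 Comparison of Implicit and Gradient Feedback

**Which moduli allow gradient methods.** If $G\triangleq\lim_{r\to0}\omega(r)/r$ is finite, then $\varepsilon(n,\kappa)\le G/\sqrt n$ for all $\kappa$. Otherwise, for each $n$ we have $\varepsilon(n,\kappa)=1$ once $\kappa$ is large enough. So, *gradient feedback allows sublinear regret uniformly over the feasible sets if and only if the modulus is Lipschitz*. Implicit updates allow it for every modulus.

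**Hölder losses.** For $\omega(r)=r^\alpha$, solving (3) gives
$$\varepsilon(n,\kappa)=\min\Big\{1,\ \big(\kappa^{2-2\alpha}/n^\alpha\big)^{1/(4-2\alpha)}\Big\}.$$
Taking $\tau=\infty$ gives Table 1. For large $T$, the term $T\varepsilon(kT,\kappa)$ is $O(T^{1-\alpha/2})$ exactly when $k=\Omega(\kappa^{2(1-\alpha)/\alpha}T^{1-\alpha})$. For example, when $\alpha=1/2$ and $V$ is symmetric, the rate is $T^{3/4}$ with implicit updates and $T^{5/6}$ with a fixed number of gradients.

**Temporal variability.** For $\omega(r)=r$, the minimax regret has order
$$\min\{1+\tau,\sqrt T\}+\sqrt{T/k}.$$
Hence, when $1+\tau\le\sqrt T$, the variability bound of implicit FTRL costs $\Theta(T/(1+\tau)^2)$ gradients per round. The aProx and two-step updates cannot inherit that bound in general.

**Offline optimization.** We also obtain a result for a single function.

**Corollary 3.2.** *Consider minimizing $\ell\in\mathcal L_\omega(V)$ with $n$ local queries in $V$, where the output is one of the queries. Over sets with asymmetry at most $\kappa$, the minimax expected error is $\Theta(\varepsilon(n,\kappa))$. For $\omega(r)=r^\alpha$ with $\alpha<1$, expected error $1/100$ requires $\Omega_\alpha\big((d/\ln d)^{1-\alpha}\big)$ queries on some $V\subset\mathbb R^d$.*

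*Proof.* Use Theorem 3.1 with $T=n$, $k=1$, and $\tau=0$. The best iterate has error at most $2/n+17\varepsilon(n,\kappa)\le19\varepsilon(n,\kappa)$. The lower bound is Theorem 6.1. For the last claim, take $\kappa=n^{\alpha/(2-2\alpha)}$ in that theorem. Then $\varepsilon(n,\kappa)=1$ and the dimension is $O_\alpha(n^{1/(1-\alpha)}\ln 2n)$. ∎

## 4 Exact and Inexact Implicit Updates

We measure how far an update is from being implicit by its Fenchel-Young gap at the *next* point,
$$e_t\triangleq\ell_t(x_{t+1})+\ell_t^\star(z_t)-\langle z_t,x_{t+1}\rangle.$$

**Lemma 4.1.** *Let $V$ lie in the unit ball, $\ell_t\in\mathcal L_\omega(V)$, $V_T\le\tau$, and $\lambda\ge M$. For any $z_1,\dots,z_T$ and any $u\in W$, the iterates (2) satisfy*
$$\mathrm{Regret}_T(u)\le\frac\lambda2+\frac32M+\sum_{t=1}^Te_t.$$

*Proof.* Let $r_t=\|x_{t+1}-x_t\|$. Strong convexity gives
$$F_{t+1}(x_{t+1})\ge F_t(x_t)+\tfrac\lambda2r_t^2+\langle z_t,x_{t+1}\rangle.$$
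Sum over $t$, using $F_1(x_1)\ge0$ and $F_{T+1}(x_{T+1})\le F_{T+1}(u)\le\frac\lambda2+\sum_t\langle z_t,u\rangle$. By the Fenchel-Young inequality, $\langle z_t,x_{t+1}-u\rangle\ge\ell_t(x_{t+1})-\ell_t(u)-e_t$. Therefore,
$$\mathrm{Regret}_T(u)\le\frac\lambda2+\sum_{t=1}^T\Big(\ell_t(x_t)-\ell_t(x_{t+1})-\frac\lambda2r_t^2\Big)+\sum_{t=1}^Te_t.$$

We show that the middle sum is at most $3M/2$. It is at most $\ell_1(x_1)-\ell_T(x_{T+1})+V_T\le1+\tau$, which settles the case $M=1+\tau$. Otherwise $M=T\omega(1/\sqrt T)$, and (1) bounds each of its terms by
$$\frac MT\big(1+r_t\sqrt T\big)-\frac\lambda2r_t^2\le\frac MT+\frac{M^2}{2\lambda T}\le\frac{3M}{2T}.\qquad∎$$

**Theorem 4.2.** *The implicit update with $W=V$ and $\lambda=M$ has regret at most $2M$. Moreover, $\mathcal R_\infty(T,\kappa,\tau)\ge M/4$.*

*Proof.* The implicit update sets $x_{t+1}=\operatorname{argmin}_V(F_t+\ell_t)$ and $z_t=\theta_t-\lambda x_{t+1}$, which is consistent with (2). Optimality gives $z_t\in\partial\ell_t(x_{t+1})$. So $e_t=0$, and Lemma 4.1 gives the upper bound.

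The lower bound uses independent random signs $\sigma_t$ and two symmetric sets. First, on $[-\frac12,\frac12]$, repeat the loss $\frac12+\sigma_1x$. The first round already forces expected regret $\frac12$.

Second, let $V=[-\frac1{2\sqrt T},\frac1{2\sqrt T}]^T$ and $b=\min\{\tau/T,\omega(1/\sqrt T)\}$. Set $\ell_t(x)=b(\frac12+\sigma_t\sqrt T\,x[t])$, where $x[t]$ is the $t$-th coordinate. These losses lie in $\mathcal L_\omega(V)$ by (1). They take values in $[0,b]$, so $V_T\le\tau$. The learner pays $bT/2$ in expectation, while some vertex pays $0$. Finally, $\max\{\frac12,\frac{bT}2\}\ge M/4$. ∎

The upper bound compares *values* of $\ell_t$ at nearby points and never bounds a subgradient. This is why the shape of $V$ plays no role in it.

## 5 $k$-step Updates

We now show that $k$ queries per round make $e_t$ of order $\varepsilon\triangleq\varepsilon(kT,\kappa)$. If $\varepsilon=1$, every learner has regret at most $T\varepsilon$, so assume $\varepsilon<1$. Set
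$$W=(1-\varepsilon)V,\qquad\lambda=M+8T\varepsilon,\qquad L=\varepsilon\sqrt{kT}.$$
On the smaller set $W$, linearizations are $L$-Lipschitz up to a small additive error.

**Lemma 5.1.** *Let $\ell\in\mathcal L_\omega(V)$ and $x\in W$. Then $\partial\ell(x)$ is nonempty, and every $g\in\partial\ell(x)$ satisfies*
$$|\langle g,y-y'\rangle|\le\max(2\varepsilon,\ L\|y-y'\|)\qquad\forall y,y'\in V.\tag{4}$$

*Proof.* Let $q=\varepsilon/(2\kappa)$. Since $V-V\subseteq(1+\kappa)V\subseteq2\kappa V$, we have
$$x+q(V-V)\subseteq(1-\varepsilon)V+\varepsilon V=V.$$
So $x$ is in the relative interior of $V$, and subgradients exist there. Moreover,
$$q\langle g,y-y'\rangle\le\ell(x+q(y-y'))-\ell(x)\le\omega(q\|y-y'\|).$$
Apply (1) with $r_0=\varepsilon/(\kappa\sqrt{kT})$, for which $\omega(r_0)=\varepsilon^2/\kappa$, and divide by $q$. Exchanging $y$ and $y'$ gives the absolute value. ∎

The algorithm repeatedly improves an affine lower bound on $\ell_t$. For an affine function $a$, let $P(a)=\min_W(F_t+a)$ and let $y(a)$ be the minimizer. Both are computed with one projection onto $W$.

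> **Algorithm 1: Generalized implicit FTRL with $k$-step updates**
>
> Set $\theta_1=0$. For $t=1,\dots,T$:
> 1. Play $x_t$ from (2) and query it. Set $a_1=\ell_t(x_t)+\langle g_t,\cdot-x_t\rangle$.
> 2. For $j=1,\dots,k-1$:
>    - Query $y_j=y(a_j)$, and let $l_j$ be the resulting linearization of $\ell_t$.
>    - Record the gap $\gamma_j=\ell_t(y_j)-a_j(y_j)$.
>    - With $\eta_j=4/(j+3)$, let $a_{j+1}$ be whichever of $a_j$ and $(1-\eta_j)a_j+\eta_jl_j$ has the larger value of $P$.
> 3. Let $J$ minimize the recorded gaps, with $J=1$ if $k=1$.
> 4. Set $z_t=\nabla a_J$ and $\theta_{t+1}=\theta_t-z_t$.

**Lemma 5.2.** *In every round, Algorithm 1 satisfies $H_t(z_t)\le H_t(g_t)$ and $e_t\le12\varepsilon$.*

*Proof.* Define $y_1$ and $\gamma_1$ by the same formulas also when $k=1$. Each $a_j$ is a convex combination of linearizations at points of $W$. Hence $a_j\le\ell_t$, and $\nabla a_j$ satisfies (4).

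In particular, $\ell_t^\star(\nabla a_j)\le-a_j(0)$, with equality for $j=1$. This gives
$$H_t(z_t)\le-P(a_J)\le-P(a_1)=H_t(g_t).$$
Since $x_{t+1}=y_J$, it also gives $e_t\le\gamma_J$. It remains to bound $\gamma_J$. Put $C=2L^2/\lambda$.

We start with $\gamma_1$. Let $r=\|y_1-x_t\|$. Adding the strong convexity inequalities for $F_t$ and $F_t+a_1$ at their minimizers, we get
$$\lambda r^2\le\langle g_t,x_t-y_1\rangle\le\max(2\varepsilon,Lr).$$
So either $Lr\le2\varepsilon$ or $r\le L/\lambda$. Applying (4) to $g_t$ and to a subgradient at $y_1$ gives
$$\gamma_1\le2\max(2\varepsilon,Lr)\le4\varepsilon+C.$$

Next, consider a step $j\le k-1$. For $y\in W$ and $r=\|y-y_j\|$, we have
$$(F_t+a_j)(y)\ge P(a_j)+\tfrac\lambda2r^2,\qquad(l_j-a_j)(y)\ge\gamma_j-4\varepsilon-2Lr.$$
Add $\eta_j$ times the second inequality to the first, and minimize over $r$:
$$P(a_{j+1})\ge P(a_j)+\eta_j(\gamma_j-4\varepsilon)-C\eta_j^2.\tag{5}$$

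Let $\Delta_j=\min_W(F_t+\ell_t)-P(a_j)\ge0$ and $h_j=\Delta_j+\gamma_J-8\varepsilon$. Evaluating $F_t+\ell_t$ at $y_j$ shows that $\Delta_j\le\gamma_j$. Since also $\gamma_J\le\gamma_j$, we have $h_j\le2(\gamma_j-4\varepsilon)$ for $j\le\max(1,k-1)$. Thus $h_1\le2C$, and (5) gives
$$h_{j+1}\le(1-\eta_j/2)h_j+C\eta_j^2.$$
If $h_j\le16C/(j+3)$, the right side is at most $16C(j+2)/(j+3)^2\le16C/(j+4)$. By induction, $h_k\le16C/(k+3)$. Therefore,
$$\gamma_J\le8\varepsilon+h_k\le8\varepsilon+\frac{32T\varepsilon^2}\lambda\le12\varepsilon.\qquad∎$$

**Theorem 5.3.** *Algorithm 1 makes $k$ queries per round, and its regret against any $u\in V$ is at most $2M+17T\varepsilon$.*

*Proof.* The point $(1-\varepsilon)u$ lies in $W$, and $\ell_t((1-\varepsilon)u)\le\ell_t(u)+\varepsilon$ by convexity. By Lemmas 4.1 and 5.2, the regret is at most $T\varepsilon+\frac\lambda2+\frac32M+12T\varepsilon=2M+17T\varepsilon$. ∎

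## 6 A Lower Bound for Local Oracles

The dependence on $\kappa$ might look like a defect of the shrinking step. We now show that it cannot be avoided, even for one fixed loss with a known minimum value.

**Theorem 6.1.** *Let $n\ge1$, $\kappa\ge1$, and $\varepsilon=\varepsilon(n,\kappa)$. There exist*

- *a polytope $V$ with diameter at most $1$ and asymmetry at most $\kappa$, in dimension $O\big(n(\kappa/\varepsilon)^2\ln(2\kappa/\varepsilon)\big)$, and*
- *a random loss $\ell\in\mathcal L_\omega(V)$ with $\min_V\ell=0$,*

*such that, for any randomized algorithm making $n$ local queries in $V$, with probability at least $3/4$ every query has loss at least $\varepsilon/64$.*

The minimizer is a vertex indexed by a hidden string. The loss is a maximum of three kinds of affine pieces. The *signal* has a small slope, and its gradient would reveal the whole string. Each *mask* is steep and reveals one letter. The shape of $V$ prevents the masks from rising much above the signal, which preserves the modulus of continuity. Still, they cover the signal at all the points the algorithm is likely to find. The *wall* carries no information, and it dominates away from the face of $V$ that contains the minimizer.

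### 6.1 The Feasible Set and the Loss

Set
$$\delta=\varepsilon/4,\qquad\rho=\delta/\kappa\le\tfrac14,\qquad N=9n,\qquad m=2\lceil1/\rho\rceil,\qquad p=\lceil4N\rho^{-2}\ln m\rceil.$$
There are unit vectors $w_\nu\in\mathbb R^p$, indexed by the strings $\nu\in[m]^N$, with $|\langle w_\nu,w_{\nu'}\rangle|\le\rho$ whenever $\nu\ne\nu'$. Indeed, draw them uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, each of the fewer than $m^{2N}/2$ pairs fails with probability at most $2e^{-p\rho^2/2}\le2m^{-2N}$.

Let $E_\nu\in\{0,1\}^{N\times m}$ have its ones at the positions $(i,\nu_i)$. Define
$$v_\nu=\tfrac14\big(1,\ E_\nu/\sqrt N,\ w_\nu\big),\qquad V=\operatorname{conv}\{v_\nu,\ -v_\nu/\kappa:\ \nu\in[m]^N\}.$$
The dimension is $1+Nm+p$, as claimed. The diameter is less than $1$ because $\|v_\nu\|=\sqrt3/4$. The set $V$ contains $0$, and hence each $v_\nu/\kappa^2$, so $-V\subseteq\kappa V$.

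For $x=(x^0,X,x')$, consider the affine functions
$$D(x)=1-4x^0,\qquad A_{ij}(x)=4\sqrt N\,X_{ij},\qquad B_\nu(x)=4\langle w_\nu,x'\rangle.$$
Any $x\in V$ can be written as $\sum_\nu\mu_\nu v_\nu$, where $\mu=\mu^+-\mu^-$, $\mu^\pm\ge0$, and $\sum_\nu\mu_\nu^++\kappa\sum_\nu\mu_\nu^-=1$. With $\beta=\sum_\nu\mu^-_\nu$, we have
$$D(x)=(1+\kappa)\beta,\qquad A_{ij}(x)=\sum_{\nu:\,\nu_i=j}\mu_\nu,\qquad|B_\nu(x)-\mu_\nu|\le\rho.\tag{6}$$
Since $A_{i\nu_i}(x)\ge\mu_\nu^+-\beta$ and $\mu_\nu\ge-\beta$, for all $\nu$ and $i$ we get
$$A_{i\nu_i}(x)\ge-\beta,\qquad A_{i\nu_i}(x)\ge B_\nu(x)-\rho-\beta,\qquad B_\nu(x)\ge-\rho-\beta.\tag{7}$$

Draw the hidden string $\pi$ uniformly from $[m]^N$ and offsets $\xi_1,\dots,\xi_N$ uniformly from $[0,\rho]$, all independently. The wall, the signal, and the masks are
$$f_{\rm wall}=D-\delta,\qquad f_{\rm sig}=-\delta(B_\pi+6\rho),\qquad f_i=-\delta(A_{i\pi_i}+\xi_i),\quad i\in[N].$$
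Let $f$ be their maximum, and set $\ell=(f+\delta)/8$. We call $x\in V$ *masked* if $A_{i\pi_i}(x)+\xi_i\le2\rho$ for some $i$.

**Lemma 6.2.** *We have $\ell\in\mathcal L_\omega(V)$ and $\ell(v_\pi)=0$. At every masked point $x$, we have $f_{\rm sig}(x)<f(x)$ and $\ell(x)\ge\varepsilon/64$.*

*Proof.* Since $D\ge0$ on $V$, we have $\ell\ge0$. At $v_\pi$ we have $D=0$ and $B_\pi=A_{i\pi_i}=1$, so $\ell(v_\pi)=0$. Now distinguish two regions.

If $D(x)>2\delta$, then (7) bounds the signal and all the masks by $\delta\beta\le D(x)/2<f_{\rm wall}(x)$. So only the wall is active.

If $D(x)\le2\delta$, then $\beta\le2\rho$, and (7) gives
$$f_i(x)\le f_{\rm sig}(x)+9\delta\rho,\qquad f_{\rm sig}(x)\le-3\delta\rho.\tag{8}$$

At a masked point, $f(x)\ge-2\delta\rho\ge-\delta/2$. Hence the signal is inactive in either region, and $\ell(x)\ge\delta/16=\varepsilon/64$.

It remains to check the modulus. The two cases show that
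$$0\le f-\max(f_{\rm wall},f_{\rm sig})\le9\delta\rho\le\varepsilon^2/\kappa\qquad\text{on }V.$$
The wall and the signal are $4$-Lipschitz, while the masks have Lipschitz constant $4\delta\sqrt N=3\varepsilon\sqrt n$. So, for $x,y\in V$ and $r=\|x-y\|\le1$,
$$|f(x)-f(y)|\le4r+3\min\big(\varepsilon\sqrt n\,r,\ \varepsilon^2/\kappa\big).$$
By (1), $r\le\omega(r)$. By (3), and by (1) with $r_0=\varepsilon/(\kappa\sqrt n)$, the minimum is also at most $\omega(r)$. Thus $|\ell(x)-\ell(y)|\le\frac78\omega(r)$, which also implies $\ell\le1$. ∎

### 6.2 Proof of Theorem 6.1

By Lemma 6.2, it suffices to show that all $n$ queries are masked with probability at least $3/4$. Condition on the internal randomness of the algorithm.

**A simulated oracle.** All rows $i\in[N]$ start *closed*. On a query $x$, give each pair $(i,j)$ the key $A_{ij}(x)+\xi_i$. Scan the untested pairs of the closed rows in increasing order of key, breaking ties lexicographically, and test whether $\pi_i=j$. At the first success, stop and declare that row *open*. A success always occurs, because the true pair of a closed row has never been tested.

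Answer with the germ of $(\tilde f+\delta)/8$, where $\tilde f$ is the maximum of the wall and the masks of the open rows. We extend the algorithm arbitrarily to answers that no true loss could produce.

**The simulation is faithful at masked points.** Fix an ordered list of opened pairs. The next query produced from this list is a function of the offsets of the listed rows only. The other offsets are independent of these and have densities. So, almost surely, keys from two different unlisted rows do not coincide at that query. There are finitely many lists, so this holds almost surely throughout the run.

Consequently, at each query, the masks of the rows that stay closed are strictly below the mask just opened. If the query is masked, the signal is inactive too, by Lemma 6.2. By continuity, $f=\tilde f$ near the query, and the simulated answer is correct. Therefore, the real and simulated runs make the same queries up to and including the first unmasked one.

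**An unmasked query requires many tests.** Fix $x\in V$ and a row $i$. By (6),
$$\sum_j\max(A_{ij}(x),0)\le\sum_\nu\mu_\nu^+\le1.$$
So at most $1/\rho\le m/2$ letters $j$ have $A_{ij}(x)>\rho$. Each row therefore has at least $m/2$ pairs with key at most $2\rho$.

If $x$ is unmasked, every true pair has key larger than $2\rho$. When the scan at $x$ stops, all pairs with key at most $2\rho$ in the closed rows have then been tested. At least $N-n=8n$ rows are closed. Hence the total number $Q$ of tests in the run is at least $4nm$.

**Many tests are unlikely.** Condition on $\xi$ and on the outcomes of the previous tests. These determine the next pair $(i,j)$, and $\pi_i$ is uniform over the letters not yet tested in row $i$. Each test thus succeeds with conditional probability at least $1/m$. The run has exactly $n$ successes, so $\mathbb E[Q]\le nm$. Markov's inequality gives $\Pr(Q\ge4nm)\le1/4$. ∎

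## 7 The Probability Simplex

The polytope above was designed to make the bound tight. Linear regret also occurs on the ordinary simplex $\Delta_d$, at the price of a larger dimension. Since $\Delta_d$ lies in the unit ball, Lemma 4.1 still bounds the regret of implicit updates on it by $2T\omega(1/\sqrt T)$.

**Theorem 7.1.** *Assume $\omega(r)/r\to\infty$ as $r\to0$. For every $n$ and all large enough $d$, there is a random $\ell\in\mathcal L_\omega(\Delta_d)$ with minimum $0$ and the following property. For any randomized algorithm making $n$ local queries, with probability at least $3/4$ every query has loss at least $1/4$. For $\omega(r)=r^\alpha$ with $\alpha<1$, one can take $n=\Omega_\alpha(\ln\ln d)$.*

*Proof.* Start from $d_n=1$, $r_n=1$, and $c_{n+1}=\frac12$. For $t=n,\dots,1$:

- set $d_{t-1}=\lceil8n\,d_t/c_{t+1}\rceil$;
- choose $r_{t-1}\in(0,1]$ with $\sqrt{d_{t-1}}\,r_{t-1}\le\omega(r_{t-1})$, which the assumption allows;
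- set $c_t=\min\{c_{t+1}/2,\ \omega(r_{t-1})\}$ if $t\ge2$, and $c_1=0$.

Let $d\ge d_0$ and $S_0=[d]$. Draw each $S_t$ uniformly among the subsets of $S_{t-1}$ of size $d_t$. Writing $x(S)=\sum_{j\in S}x[j]$, define
$$\phi_i(x)=\min_{i\le j\le n}\big(x(S_j)+c_j\big),\qquad\ell=(1-\phi_1)/2.$$
Then $\ell$ is convex, takes values in $[0,\frac12]$, and vanishes at the vertex indexed by $S_n$.

We check the modulus. The function $\phi_i$ is $\sqrt{d_i}$-Lipschitz, and the nesting of the sets gives $\phi_i-c_i\le\phi_1\le\phi_i$. For $r=\|x-y\|\le1$, take the least $i\ge1$ with $r\le r_i$. Then $\sqrt{d_i}\,r\le\omega(r)$. Also $c_i\le\omega(r)$, because either $i=1$ or $r>r_{i-1}$. Hence
$$|\phi_1(x)-\phi_1(y)|\le\sqrt{d_i}\,r+c_i\le2\omega(r).$$
For $r>1$, the required bound follows from the range of $\ell$.

Now simulate the oracle by answering the $t$-th query $y_t$ using only the first $t$ pieces of $\phi_1$. Then $y_t$ depends only on $S_0,\dots,S_{t-1}$ and on the randomness of the algorithm, so $\mathbb E[y_t(S_t)]\le d_t/d_{t-1}$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $y_t(S_t)<c_{t+1}/2$ for all $t$.

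On this event, the $t$-th piece is smaller than $c_{t+1}\le\frac12$ at $y_t$. So all later pieces are inactive, the simulated answers are correct, and $\ell(y_t)>\frac14$.

For $\omega(r)=r^\alpha$, take $r_t=d_t^{-1/(2-2\alpha)}$. Each step of the recursion multiplies $\ln\max\{d_t,1/c_{t+1},16n\}$ by at most a constant depending on $\alpha$. Hence $\ln\ln d_0=O_\alpha(n)$. ∎

## 8 Conclusion and Future Work

We determined the dimension-free minimax regret for uniformly continuous convex losses, jointly in the horizon, the number of queries, the temporal variability, and the asymmetry of the feasible set. Generalized implicit FTRL contains an optimal algorithm for every query budget. For Hölder losses that are not Lipschitz, its implicit update has a better worst-case rate than any algorithm with a fixed number of gradients per round.

Our rates are worst-case over sets with a given asymmetry, and a particular set may be easier. We have not determined the exact dependence on a fixed dimension, either in Corollary 3.2 or on the simplex. Also, Algorithm 1 is tuned using $T$, $\omega$, $\kappa$, and $\tau$. It would be useful to have a version that adapts to an unknown modulus, perhaps using the gaps $\gamma_j$ that it already observes.
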